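# On-Line Optimization of Switched-Mode Systems from Noisy Outputs: Probing Algorithms and Minimax Regret Exponents near a Nondegenerate Optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how much is lost when the modes of a hybrid system are scheduled on line from noisy, mode-dependent outputs, without assuming that an observer exists. The dynamics and outputs are analytic and satisfy a constant-rank condition, the unknown initial state lies in a small ball on which the optimal schedule is nondegenerate, and the only noise is white measurement noise of amplitude ε. Up to logarithmic factors, we bound the minimax regret over all causal policies from above and below by powers of ε whose exponents are computed from Lie derivatives of the outputs. The two exponents agree if the optimal schedule has one switch. They also agree, for any number of switches, if the gradient of the first switching time avoids finitely many proper subspaces. The exponents are rational, and their six largest possible values are 2, 4/3, 1, 4/5, 3/4 and 2/3. The upper bound is attained by inserting brief probing modes. When the common exponent is less than 2, no policy restricted to the optimal number of switches has vanishing regret.**

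## I. Introduction

Consider a system that switches among finitely many modes, each with its own dynamics and its own sensor,

$$\dot x=f_{\sigma(t)}(x),\qquad dy=h_{\sigma(t)}(x)\,dt+\varepsilon\,dW,\qquad t\in[0,T]. \tag{1}$$

Here $W$ is a standard Brownian motion, and the schedule $\sigma$ is to minimize an integral cost. The optimal schedule depends on the initial state. If that state is unknown, the schedule has to be constructed on line from $y$.

This problem was taken up by Azuma, Egerstedt and Wardi [2], and by Wardi, Ding, Egerstedt and Azuma [19] (see also [4]). Reference [19] updates the switching times by Newton steps driven by an observer, and bounds the error after one step in terms of the observer's error. Accuracy estimates for model predictive control of bang-bang problems [1] likewise treat the estimation error as given. Two difficulties are pointed out in [19]. First, an observer that works across the modes has to be assumed. Second, a switch made on a poor estimate cannot be taken back, so additional modes may have to be inserted.

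These difficulties are linked. When a controller divides its attention among subsystems or sensors, the active mode may be blind to the very quantity that determines when it should end. The controller must then insert other modes in order to learn, and pay for doing so. The estimation error becomes part of the optimization, and the basic question is the size of $\mathcal R(\varepsilon)$, the least worst-case expected excess cost achievable by any causal policy.

We study this question for analytic systems that satisfy a constant-rank condition, with the initial state in a small ball on which the optimum is nondegenerate. Suppose that the optimal schedule has one switch, or that the gradient of its first switching time lies outside finitely many proper subspaces. Our main result is that either $\mathcal R(\varepsilon)$ stays bounded away from zero, or

$$\frac{\varepsilon^{\alpha}}{\log^{6}(1/\varepsilon)}\le \mathcal R(\varepsilon)\le C\varepsilon^{\alpha}\log^4(1/\varepsilon),\qquad \frac1\alpha=\max_{0\le\beta\le1/2}\big(\beta+\lambda(\beta)\big),$$

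where $\lambda$ is a piecewise-linear function determined by finitely many rank conditions. Without the proviso on the first switch we prove the same two bounds, with possibly different exponents.

The exponent $2$ occurs when the first mode reveals what is needed. The next possible value is $4/3$, and it can be understood informally as follows. Trying out the upcoming mode for a time $s$, at a distance $s$ from the switch, costs about $s^2$. If that mode measures the relevant quantity, the trial locates the switch to within $\varepsilon/\sqrt s$. This accuracy equals $s$ when $s^2=\varepsilon^{4/3}$. In general the switch must be located at every coarser scale first, and the most expensive scale can be an intermediate one. This is how the exponent $3/4$ arises.

Earlier work answers related questions. The theory of observability tells whether some input or schedule reveals the state [9], [15], [16], [18], but it does not price that schedule against an optimal one. Optimal switching under partial information is treated by filtering and numerical approximation in [12]. The conflict between learning and control goes back to [6], and regret rates have been classified for finite partial-monitoring games [3]. For linear-quadratic systems over long horizons, [20] gives regret lower bounds and [14] separates probing from certainty equivalence. The result closest in spirit to ours is that of Liu [13], who classifies the minimax rates of adaptive LQG control by rational exponents. Here the horizon is fixed, the dynamics are nonlinear, and the price of a probe depends on its distance from a deadline that is itself unknown. We know of no earlier determination of the minimax rate for this problem.

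Section II sets up the problem, and Section III defines the exponents and states the main theorem. Section IV presents the algorithm, Section V proves the lower bounds, and Section VI discusses what remains open.

## II. Problem Formulation and Previous Results

Let $\mathcal A$ be a finite set of modes. For $i\in\mathcal A$, the vector field $f_i$ on $R^n$ is real-analytic with at most linear growth, and the output map $h_i$ is real-analytic. All outputs have the same dimension. A *schedule* is a right-continuous function $\sigma:[0,T]\to\mathcal A$ with finitely many switches. Given the initial state $x(0)=\theta$, its cost is

$$J(\theta,\sigma):=\int_0^TL_{\sigma(t)}(t,x(t))\,dt,$$

where each $L_i$ is twice continuously differentiable. Put $J^\star(\theta):=\inf_\sigma J(\theta,\sigma)$, and let $\operatorname{dist}(\sigma,\sigma')$ be the measure of the set where two schedules differ. We write $\bar y_\theta(t):=h_{\sigma(t)}(x(t))$ for the noise-free output, leaving its dependence on $\sigma$ implicit.

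A *policy* is a random schedule that is progressively measurable with respect to $y$ and an independent random seed. It may depend on $\varepsilon$. We use the usual weak formulation. Under a reference measure $Q$ the process $y/\varepsilon$ is a Brownian motion, and the law $P_\theta$ of the data up to time $t$ has the density

$$\Lambda_t(\theta)=\exp\Big(\varepsilon^{-2}\int_0^t\bar y_\theta^T\,dy-\tfrac12\varepsilon^{-2}\int_0^t|\bar y_\theta|^2\,dt'\Big). \tag{2}$$

The initial state is known to lie in a closed ball $\Theta$ centered at $\bar\theta$. The *minimax regret* is

$$\mathcal R(\varepsilon):=\inf_{\text{policies}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\big[J(\theta,\sigma)-J^\star(\theta)\big].$$

Throughout, $\ell:=\log(1/\varepsilon)$, and $c,C$ denote positive constants that do not depend on $\varepsilon$, $\theta$ or the schedule.

We recall the insertion gradient of [5]. Let $\sigma_\theta$ be an optimal schedule and $x^\star$ its trajectory. Put $H_i(t,x):=L_i(t,x)+p(t)^Tf_i(x)$, where $\dot p=-\nabla_xH_{\sigma_\theta(t)}(t,x^\star)$ and $p(T)=0$. The marginal cost of inserting mode $i$ at time $t$ is

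$$D_\theta(t,i):=H_i(t,x^\star(t))-H_{\sigma_\theta(t)}(t,x^\star(t)),$$

and it is nonnegative by optimality.

*Assumption 2.1:* The following hold for $\theta$ in a neighborhood of $\bar\theta$.

1. There is an optimal schedule $\sigma_\theta$ whose mode sequence does not depend on $\theta$. We denote its first two modes by $a$ and $b$. Its switching times $0<\tau_1(\theta)<\dots<\tau_N(\theta)<T$, with $N\ge1$, are continuously differentiable, and $\tau_1$ is not constant on any neighborhood of $\bar\theta$.
2. For every schedule, $J(\theta,\sigma)-J^\star(\theta)\ge c\operatorname{dist}(\sigma,\sigma_\theta)^2$.
3. For $t<\tau_1(\theta)$, we have $D_\theta(t,b)\ge c(\tau_1(\theta)-t)$, and $D_\theta(t,i)\ge c$ for $i\notin\{a,b\}$.

Conditions 2 and 3 are quadratic growth and a strict minimum principle with a transversal switch. Conditions of this kind are customary for bang-bang problems; see [1, Section 4.2]. They have the following standard consequences.

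*Lemma 2.1:* For $\theta$ near $\bar\theta$ and every schedule $\sigma$,

$$\Big|J(\theta,\sigma)-J^\star(\theta)-\int_0^TD_\theta(t,\sigma(t))\,dt\Big|\le C\operatorname{dist}(\sigma,\sigma_\theta)^2, \tag{3}$$

$$J(\theta,\sigma)-J^\star(\theta)\ge c\int_0^{\tau_1(\theta)}\Big((\tau_1(\theta)-t)\mathbf 1_{\sigma(t)=b}+\mathbf 1_{\sigma(t)\notin\{a,b\}}\Big)dt. \tag{4}$$

Moreover, $D_\theta(t,i)\le C|t-\tau_j(\theta)|$ if $i$ and $\sigma_\theta(t)$ are the two modes that meet at $\tau_j(\theta)$.

*Proof:* Integration by parts gives

$$J-J^\star=\int_0^T\big(H_\sigma(t,x)-H_{\sigma_\theta}(t,x^\star)-\nabla_xH_{\sigma_\theta}(t,x^\star)^T(x-x^\star)\big)\,dt.$$

The integrand differs from $D_\theta(t,\sigma(t))$ by $O(|x-x^\star|^2)$ where $\sigma=\sigma_\theta$, and by $O(|x-x^\star|)$ elsewhere. Gronwall's inequality gives $|x-x^\star|\le C\operatorname{dist}(\sigma,\sigma_\theta)$, and (3) follows. By (3) and condition 2, $\int D_\theta\,dt\le C(J-J^\star)$, so condition 3 yields (4). Finally, the functions $t\mapsto H_i(t,x^\star(t))$ are Lipschitz. Those of the two modes meeting at $\tau_j$ coincide there because $D_\theta\ge0$. ■

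## III. The Regret Exponent

Let $\phi_t$ be the flow of $f_a$. Let $q(\theta):=\phi_{\tau_1(\theta)}(\theta)$ be the state at the first switch, and put $\bar q:=q(\bar\theta)$. We transport the gradient of $\tau_j$ to $q(\theta)$ by defining the covector

$$\nu_j(\theta):=d\tau_j(\theta)\,\big(\partial_\theta\phi_t(\theta)\big)^{-1}\Big|_{t=\tau_1(\theta)}.$$

Write $f_iw$ for the Lie derivative of a function $w$ along $f_i$. A *word* of length $m\ge0$ is an expression

$$w=f_{i_m}\cdots f_{i_1}h,$$

where $h$ is a scalar component of some $h_{i_0}$. We regard it as a function on $R^n$ labeled by $i_0,\dots,i_m$. Its *subwords* are obtained by deleting some of the $f_{i_k}$. A word is *short* if $m<n$.

*Assumption 3.1:* For each set of words of length at most $n$, the span of their differentials has constant dimension near $\bar q$.

This holds automatically if the $f_i$ and $h_i$ are affine. In general it holds unless $\bar q$ belongs to a proper analytic subset of $R^n$.

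To motivate the next definition, suppose that we can afford a regret $r$. By (4), at a distance $r^\beta$ before the first switch we can spend a time of order $r^{\pi_i(\beta)}$ in mode $i$, where

$$\pi_a(\beta):=\beta,\qquad \pi_b(\beta):=1-\beta,\qquad \pi_i(\beta):=1\ \text{ for } i\notin\{a,b\}.$$

For $\beta\in[0,\frac12]$, define the weights

$$|w|_\beta:=\tfrac12\pi_{i_0}(\beta)+\sum_{k=1}^m\pi_{i_k}(\beta),\qquad [w]_\beta:=\min\{|w|_0,\ |w|_\beta\}. \tag{5}$$

Weights on Lie derivatives are a familiar device in local controllability [17]. In (5) they come from the cost, and the factor $\frac12$ comes from averaging white noise.

A set $\mathcal W$ of short words *determines* $\tau_j$ if

$$\nu_j(\theta)\in\operatorname{span}\{dw(q(\theta)):w\in\mathcal W\}\quad\text{for all }\theta\text{ near }\bar\theta.$$

Let $\lambda_1(\beta)$ be the least $\lambda\ge0$ such that the short words with $[w]_\beta\le\lambda$ determine $\tau_1$. Let $\lambda_*(\beta)$ be the least $\lambda\ge0$ such that they determine all of $\tau_1,\dots,\tau_N$. Either value is $\infty$ if no such $\lambda$ exists. Define

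$$\frac1{\alpha_1}:=\max_{0\le\beta\le1/2}\big(\beta+\lambda_1(\beta)\big),\qquad \frac1{\alpha_*}:=\max_{0\le\beta\le1/2}\big(\beta+\lambda_*(\beta)\big). \tag{6}$$

When finite, each of $\lambda_1,\lambda_*$ equals $\min_{\mathcal W}\max_{w\in\mathcal W}[w]_\beta$, the minimum being over finitely many determining sets. Hence it is continuous and piecewise linear. Clearly $0\le\alpha_*\le\alpha_1\le2$.

*Theorem 3.1:* Let Assumptions 2.1 and 3.1 hold. For every sufficiently small ball $\Theta$ centered at $\bar\theta$, there are $c,C>0$ such that the following statements hold for all sufficiently small $\varepsilon$.

- (a) If $\alpha_*>0$, then $\mathcal R(\varepsilon)\le C\varepsilon^{\alpha_*}\ell^4$. This bound is attained by a policy with $O(\ell)$ switches.
- (b) If $\alpha_1>0$, then $\mathcal R(\varepsilon)\ge\varepsilon^{\alpha_1}\ell^{-6}$.
- (c) If $\alpha_*=0$, then $\mathcal R(\varepsilon)\ge c$.
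- (d) If $\alpha_1<2$, then every policy that makes at most $N$ switches has worst-case regret at least $c$.

Part (a) is proved in Section IV, and the other parts in Section V.

*Corollary 3.1:* In the setting of Theorem 3.1, suppose that $N=1$, or that $\nu_1(\bar\theta)$ lies in none of the finitely many proper subspaces spanned by differentials of short words at $\bar q$. Then $\alpha_1=\alpha_*=:\alpha$, and

$$\lim_{\varepsilon\to0}\frac{\log\mathcal R(\varepsilon)}{\log\varepsilon}=\alpha .$$

*Proof:* If $N=1$, the two definitions in (6) coincide. In the other case, a set of words that determines $\tau_1$ has differentials of rank $n$ near $\bar q$, so it determines every $\tau_j$. Now apply parts (a)–(c), noting that $\mathcal R$ is bounded. ■

We next describe the exponents that can occur.

*Proposition 3.1:* Over all problems satisfying the assumptions, the values of $\alpha_1$ and $\alpha_*$ are rational and accumulate only at $0$. The values that are at least $2/3$ are exactly

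$$2,\quad \tfrac43,\quad 1,\quad \tfrac45,\quad \tfrac34,\quad \tfrac23 .$$

Each of these, and each number $2/(2k+1)$ with $k\ge1$, occurs for a switched linear system with $N=1$.

*Proof:* By (5), $[w]_\beta=K-M\beta$, where $0\le M\le K$ are multiples of $\frac12$. Thus the function maximized in (6) consists of pieces of lines $K+(1-M)\beta$. Suppose that its maximum $e\ge\frac12$ is finite. If it is attained at an endpoint or on a flat piece, then $e$ is a multiple of $\frac14$.

Otherwise it is attained at some $\beta\in(0,\frac12)$ where a rising line $(K',M')$ meets a falling line $(K,M)$. Then $M'<1$, $K'<e$, $1<M\le K$, and $e>(K+1)/2$. Hence $e$ is rational, and only finitely many values lie below any given bound. If $e<\frac32$, these inequalities force $K=M=\frac32$. The crossing point $\beta=(\frac32-K')/(\frac32-M')$ then lies in $(0,\frac12)$ only for $K'=1$ and $M'=0$, which gives $e=\frac43$. So the only values $e\le\frac32$ are $\frac12,\frac34,1,\frac54,\frac43,\frac32$.

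To realize them, take $\mathcal A=\{a,b,o\}$, $n=3$, $T=2$, $\bar\theta=0$, and

$$L_a=t-1-x_1,\qquad L_b=0,\qquad L_o=1.$$

Let every output and every component of the dynamics that is not listed below be zero. Then $x_1$ is constant in time, and the optimal schedule switches once, from $a$ to $b$, at $\tau_1=1+\theta_1$. Since $\sigma_\theta$ minimizes the integrand pointwise, with a margin of at least $\min\{1,|t-\tau_1|\}$ and a margin of at least $1$ over mode $o$, Assumption 2.1 holds. Also $\nu_1=dx_1$.

| Outputs | Dynamics | $\lambda_1(\beta)$ | $\alpha$ |
|---|---|---|---|
| $h_a=x_1$ | none | $0$ | $2$ |
| $h_b=x_1$ | none | $(1-\beta)/2$ | $4/3$ |
| $h_o=x_1$ | none | $1/2$ | $1$ |
| $h_a=x_2$ | $\dot x_2=x_1$ in mode $b$ | $1-\beta/2$ | $4/5$ |
| $h_b=x_2,\ h_a=x_3$ | $\dot x_2=x_1$ in mode $b$; $\dot x_3=x_1$ in mode $o$ | $\min\{1,\ 3(1-\beta)/2\}$ | $3/4$ |
| $h_b=x_2$ | $\dot x_2=x_1$ in mode $b$ | $3(1-\beta)/2$ | $2/3$ |

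Finally, take $n=k+1$, $h_a=x_{k+1}$, and $\dot x_{j+1}=x_j$ in mode $o$ for $j\le k$. Then $\lambda_1\equiv k$ and $\alpha=2/(2k+1)$. ■

The following lemma explains why short words suffice. It is used for both bounds.

*Lemma 3.1:* There is a neighborhood $X$ of $\bar q$ on which the differential of every word lies in the span of the differentials of its short subwords. Moreover, if $w$ has length $n$ and $x,x'\in X$, then

$$|w(x)-w(x')|\le C\max_{w'}|w'(x)-w'(x')|,$$

where $w'$ ranges over the short subwords of $w$.

*Proof:* Let $w$ have length $n$, and put $w_k:=f_{i_k}\cdots f_{i_1}h$ for $0\le k\le n$. Let $k$ be the first index for which $dw_0,\dots,dw_k$ are linearly dependent at $\bar q$. By Assumption 3.1 and the constant rank theorem, $w_k=\Psi(w_0,\dots,w_{k-1})$ near $\bar q$, with $\Psi$ analytic (constant if $k=0$). Applying $f_{i_{k+1}},\dots,f_{i_n}$ and the chain rule expresses $w$ as an analytic function of its short subwords. There are finitely many words of length $n$, so this proves the inequality on a common neighborhood $X$. Further differentiation expresses each longer word on $X$ as a function of its proper subwords. The first claim follows by induction on the length. ■

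## IV. On-Line Algorithm

The algorithm runs one fixed pattern of modes repeatedly, on shrinking time scales. Let $\gamma$ be a schedule on $[0,1]$, let $\kappa>0$, and let $d\in(0,1]^{\mathcal A}$. The *probe* $\Pi(d)$ is obtained from $\gamma$ by multiplying the duration of each interval in mode $i$ by $\kappa d_i$. For a word $w$ put $d^w:=d_{i_0}^{1/2}d_{i_1}\cdots d_{i_m}$, and define

$$\Gamma_d(x,x'):=\max_{w\text{ short}}d^w\,|w(x)-w(x')|.$$

Fix a ball $X_0$ around $\bar q$ and a time $t^\circ\in(0,1)$ such that all trajectories starting in $X_0$ remain in $X$ for the time $t^\circ$.

The next result says that a single probe measures all the words at once. It is a quantitative form of the existence of universal inputs [15], [16], and its proof uses the Chen–Fliess expansion [7]. The essential point is uniformity in $d$.

*Lemma 4.1:* There exist $\gamma$ and $\kappa\le\min\{t^\circ,\frac18\}$ with the following property. For all $d\in(0,1]^{\mathcal A}$ and $x,x'\in X_0$, the noise-free outputs $\bar y,\bar y'$ of $\Pi(d)$ started from $x,x'$ satisfy

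$$\|\bar y-\bar y'\|_{L^2}\ge c\,\Gamma_d(x,x'). \tag{7}$$

In addition, $\Gamma_d(\phi_tx,\phi_tx')\le C\,\Gamma_d(x,x')$ for $0\le t\le\min\{2d_a,t^\circ\}$. The constants do not depend on $d$.

*Proof:* For strings $I$ of modes, define $S_\emptyset:=1$ and $S_{jI}(u):=\int_0^u\mathbf 1_{\gamma=j}\,S_I\,du'$. We first find $\gamma$ for which the functions

$$\mathbf 1_{\gamma(u)=i}\,S_I(u),\qquad i\in\mathcal A,\ |I|<n, \tag{8}$$

are linearly independent. Consider the switched linear system with coordinates $z_{i;I}$, $|I|<n$. In mode $j$, let $\dot z_{i;I}=z_{i;Ij}$, with right-hand side zero if $|I|=n-1$, and let the output be $z_{j;\emptyset}$. Its output is the combination of the functions (8) with the coefficients $z_{i;I}(0)$.

Among schedules on all finite intervals, choose one that minimizes the dimension of the space of initial states with zero output. Suppose that this space contains a nonzero state, and let $\tilde z\ne0$ be the corresponding final state. By minimality, every continuation from $\tilde z$ has zero output. Continue with the modes $i_m,\dots,i_1$ for the times $t_m,\dots,t_1$, and then read the output of mode $i$. Differentiating in $t_1,\dots,t_m$ at zero gives $\tilde z_{i;i_1\dots i_m}=0$. Hence $\tilde z=0$, a contradiction. Rescaling the chosen schedule to $[0,1]$ yields $\gamma$.

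Now parametrize the two trajectories of $\Pi(d)$ by $u\in[0,1]$, and put $z_w(u):=d^w\big(w(x(u))-w(x'(u))\big)$. Then

$$\frac{dz_w}{du}=\kappa\,z_{f_{\gamma(u)}w}. \tag{9}$$

A subword $w'$ of $w$ satisfies $d^{w'}\ge d^w$. By Lemma 3.1, therefore, $|z_w|\le C\max_{w'\text{ short}}|z_{w'}|$ for words of length $n$. Gronwall's inequality then gives $|z_w(u)|\le C\Gamma_d(x,x')$ for all words of length at most $n$. The same argument, with mode $a$ throughout, proves the last assertion of the lemma.

Iterate (9) $n$ times. For each component $h$ of an output map, we obtain

$$z_h(u)=\sum_{m<n}\ \sum_{i_1,\dots,i_m}\kappa^mS_{i_1\dots i_m}(u)\,z_{f_{i_m}\cdots f_{i_1}h}(0)+O\big(\kappa^n\Gamma_d(x,x')\big).$$

Since $dt=\kappa d_{\gamma(u)}du$, we have $\|\bar y-\bar y'\|^2_{L^2}=\kappa\int_0^1\sum_hz_h(u)^2du$, where $h$ ranges over the components of $h_{\gamma(u)}$. The independence of (8) gives

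$$\|\bar y-\bar y'\|_{L^2}\ge\kappa^{1/2}\big(c\kappa^{n-1}-C\kappa^n\big)\Gamma_d(x,x'),$$

with $c,C$ independent of $\kappa$ and $d$. Fixing a small $\kappa$ proves (7). ■

Next we pass from words to switching times.

*Lemma 4.2:* Let $\mathcal W$ determine $\tau_1,\dots,\tau_N$, and let $\Theta$ be small enough. Then, for $\theta,\theta'\in\Theta$ and $\tau:=\tau_1(\theta)$,

$$\max_j|\tau_j(\theta')-\tau_j(\theta)|\le C\max_{w\in\mathcal W}|w(\phi_\tau\theta')-w(\phi_\tau\theta)|.$$

*Proof:* Let $\psi$ be a vector of words from $\mathcal W$ whose differentials form a basis of $\operatorname{span}\{dw:w\in\mathcal W\}$ near $\bar q$. Complete $\psi$ to a chart. Define $\theta_u$, $u\in[0,1]$, by letting $\phi_\tau\theta_u$ move at constant velocity in this chart from $\phi_\tau\theta$ to $\phi_\tau\theta'$. For small $\Theta$, the path stays where $\mathcal W$ determines the switching times, and $|\dot\theta_u|\le C$. Along it, $\nu_j$ is a combination of the rows of $d\psi$ with bounded coefficients. Hence

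$$\Big|\frac{d}{du}\tau_j(\theta_u)\Big|\le C\big|d(\psi\circ\phi_t)(\theta_u)\dot\theta_u\big|_{t=\tau_1(\theta_u)}\le C|\psi(\phi_\tau\theta')-\psi(\phi_\tau\theta)|+C|\tau_1(\theta_u)-\tau|.$$

Apply Gronwall's inequality for $j=1$, and then integrate for the other $j$. ■

Let $\Theta_\varepsilon\subset\Theta$ be an $\varepsilon$-dense set with at most $C\varepsilon^{-n}$ points. We use a standard likelihood bound.

*Lemma 4.3:* Under any policy, the following event has $P_\theta$-probability at least $1-C\varepsilon^2$: for every $t$, each maximizer $\hat\theta$ of $\Lambda_t$ over $\Theta_\varepsilon$ satisfies

$$\int_0^t|\bar y_{\hat\theta}-\bar y_\theta|^2dt'\le C\varepsilon^2\ell. \tag{10}$$

*Proof:* For fixed $\theta'$, we have $\log(\Lambda_t(\theta')/\Lambda_t(\theta))=M_t-\frac12\langle M\rangle_t$, where $M$ is a $P_\theta$-martingale with $\langle M\rangle_t=\varepsilon^{-2}\int_0^t|\bar y_{\theta'}-\bar y_\theta|^2dt'$. Apply the maximal inequality to $\exp(\pm M/2-\langle M\rangle/8)$ and take a union bound. With the stated probability,

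$$|M_t|\le\tfrac14\langle M\rangle_t+2(n+2)\ell\qquad\text{for all }t\text{ and all }\theta'\in\Theta_\varepsilon .$$

The grid point nearest to $\theta$ has $\langle M\rangle_t\le C$. Comparing its likelihood with that of $\hat\theta$ gives (10). ■

Assume now that $\alpha_*>0$. Fix a small $s_0\le t^\circ/2$, and then take $\Theta$ small. We may thereby arrange that $2s_0<\tau_1(\bar\theta)<T-2s_0$, that $|\tau_1(\theta)-\tau_1(\bar\theta)|\le s_0/8$ on $\Theta$, and that $\phi_t(\Theta)$ lies in the interior of $X_0$ whenever $|t-\tau_1(\bar\theta)|\le2s_0$. Put

$$r:=(\varepsilon\ell)^{\alpha_*},\qquad s_k:=2^{-k}s_0,\qquad K:=\max\{k:s_k\ge\ell\sqrt r\}.$$

*Algorithm 4.1:* Set $k=0$ and $\hat\theta_0=\bar\theta$.

*Step 1.* Use mode $a$ until the time $t_k:=\tau_1(\hat\theta_k)-s_k$. If that time has already passed, follow $\sigma_{\bar\theta}$ for the rest of the horizon and stop.

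*Step 2.* Run $\Pi(d)$ with $d_a=s_k$, $d_b=r/s_k$, and $d_i=r$ for the other modes.

*Step 3.* Let $\hat\theta_{k+1}$ maximize the current likelihood (2) over $\Theta_\varepsilon$.

*Step 4.* If $k<K$, increase $k$ by one and return to Step 1. Otherwise follow $\sigma_{\hat\theta_{K+1}}$ for the rest of the horizon.

*Proof of Theorem 3.1(a):* The number of switches is $O(K)=O(\ell)$. Fix $\theta\in\Theta$, put $\tau:=\tau_1(\theta)$, and work on the event of Lemma 4.3. We prove by induction that

$$|\tau_1(\hat\theta_k)-\tau|\le s_k/8. \tag{11}$$

This is true for $k=0$. Suppose that it holds up to the index $k\le K$. For $j\le k$, probe $j$ is then scheduled within $[\tau-\frac98s_j,\ \tau-\frac34s_j]$. These intervals are disjoint and increasing, so the algorithm does not stop in Step 1 at any of these stages. The total time spent outside mode $a$ by the end of probe $k$ is at most

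$$\sum_{j\le k}\kappa r/s_j\le r/s_k\le s_k\ell^{-2}. \tag{12}$$

Put $\theta':=\hat\theta_{k+1}$, and let $x(t),x'(t)$ be the trajectories from $\theta,\theta'$ under the schedule actually used. For $j\le k$, (12) shows that $x(t_j)$ and $x'(t_j)$ are within $Cs_j\ell^{-2}$ of $\phi_{t_j}\theta$ and $\phi_{t_j}\theta'$. In particular they lie in $X_0$. For $j=0$ these discrepancies are zero.

Write $s_k=r^\beta$, so that $\beta\in(0,\frac12]$. Probe $k$ has $d^w=r^{|w|_\beta}$, and probe $0$ has $d^w\ge c\,r^{|w|_0}$. Apply (10) and (7) to each of these two probes, and use the last assertion of Lemma 4.1 to move forward to the time $\tau$. For every short word, the better of the two resulting bounds gives

$$|w(\phi_\tau\theta')-w(\phi_\tau\theta)|\le C\varepsilon\sqrt\ell\;r^{-[w]_\beta}+Cs_k\ell^{-2}. \tag{13}$$

If $[w]_\beta\le\lambda_*(\beta)$, then $r^{\beta+[w]_\beta}\ge r^{1/\alpha_*}=\varepsilon\ell$, and the right-hand side of (13) is at most $Cs_k\ell^{-1/2}$. These words determine all the switching times. Only finitely many sets of words can arise, so Lemma 4.2 applies with a uniform constant. For small $\varepsilon$ it yields

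$$\max_j|\tau_j(\hat\theta_{k+1})-\tau_j(\theta)|\le Cs_k\ell^{-1/2}\le s_{k+1}/8. \tag{14}$$

This completes the induction.

By Lemma 2.1, probe $k$ contributes at most $C(s_k\cdot r/s_k+r)\le Cr$ to $\int D_\theta\,dt$. By (14), the errors in the final switching times contribute at most $Cs_K^2$. By (12) and (14), $\operatorname{dist}(\sigma,\sigma_\theta)\le Cs_K$. Since $s_K<2\ell\sqrt r$, (3) bounds the regret by $Cr\ell^2\le C\varepsilon^{\alpha_*}\ell^4$. The cost is bounded, so the exceptional event of Lemma 4.3 adds at most $C\varepsilon^2$. ■

## V. Lower Bounds

The difficulty in proving part (b) is that probing moves the state as well as measuring it. The direction in which the initial state remains hidden can therefore depend on the entire schedule, which in turn depends on the data. We first construct such a direction for every inexpensive schedule, and then integrate by parts along it.

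Assume that $\alpha_1>0$. Let $\beta$ attain the first maximum in (6), and put

$$\lambda:=\lambda_1(\beta),\qquad r:=(\varepsilon/\ell)^{\alpha_1},\qquad s:=r^\beta,\qquad\delta:=s/\ell .$$

Thus $r^{\beta+\lambda}=\varepsilon/\ell$, $r\le s^2$, and $\delta\to0$.

For $0\le\mu<\lambda$, let $V^0_\mu$ and $V^\beta_\mu$ be the spans of the differentials of the words with $|w|_0\le\mu$ and with $|w|_\beta\le\mu$, respectively. For $\mu\ge\lambda$, let both be the whole cotangent space. By Lemma 3.1 and Assumption 3.1, these spaces and their pairwise sums have constant dimension near $\bar q$. The same is then true of their pairwise intersections.

Any two flags in a vector space have a common adapted basis. Choose one at $\bar q$, and extend each of its members analytically within the corresponding intersection. This gives an analytic coframe $\omega^1,\dots,\omega^n$ near $\bar q$, and numbers $\mu_j^0,\mu_j^\beta\in[0,\lambda]$, such that

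$$V^0_\mu=\operatorname{span}\{\omega^j:\mu^0_j\le\mu\},\qquad V^\beta_\mu=\operatorname{span}\{\omega^j:\mu_j^\beta\le\mu\}.$$

Let $E_1,\dots,E_n$ be the dual frame, and take $\Theta$ so small that $q(\Theta)$ lies in the interior of a compact subset of its domain. The Lie derivative of forms satisfies $\mathcal L_{f_i}dw=d(f_iw)$. Hence, on sections,

$$\mathcal L_{f_i}V_\mu^0\subset V^0_{\mu+\pi_i(0)},\qquad \mathcal L_{f_i}V^\beta_\mu\subset V^\beta_{\mu+\pi_i(\beta)}. \tag{15}$$

The short words with $[w]_\beta<\lambda$ do not determine $\tau_1$. (If there are no such words, this is because $\tau_1$ is not constant.) Their differentials span the same space as the $\omega^j$ with $\min\{\mu_j^0,\mu_j^\beta\}<\lambda$. After renumbering, there is therefore a point $\theta_0$ in the interior of $\Theta$, independent of $\varepsilon$, such that

$$\mu_1^0=\mu_1^\beta=\lambda,\qquad \nu_1(\theta_0)E_1(q(\theta_0))\ne0.$$

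Put $\tau:=\tau_1(\theta_0)$ and $v_0:=(\partial_\theta\phi_\tau(\theta_0))^{-1}E_1(q(\theta_0))$. Then $d\tau_1(\theta_0)v_0\ne0$.

For $0\le t\le\hat t:=\tau+\delta$, define

$$\rho(t):=\max\{s,\ \min\{1,\tau-t\}\}=s^{\vartheta(t)}.$$

Here $\vartheta$ is nondecreasing with values in $[0,1]$, and we take $\vartheta\equiv0$ if $\beta=0$. Put $d_i(t):=r^{(1-\vartheta(t))\pi_i(0)+\vartheta(t)\pi_i(\beta)}$. Explicitly, $d_a=\rho$, $d_b=r/\rho$, and $d_i=r$ otherwise. Call a schedule *inexpensive* if

$$\int_0^{\hat t}\frac{\mathbf 1_{\sigma(t)\ne a}}{d_{\sigma(t)}(t)}\,dt\le\ell^{-2}. \tag{16}$$

Since $d_i\le s$ for $i\ne a$, such a schedule spends at most the time $\delta/\ell$ outside mode $a$ before $\hat t$.

*Proposition 5.1:* Fix $A>0$, and let $\varepsilon$ be small. For every inexpensive schedule there is a smooth vector field $v$ on $\{|\theta-\theta_0|\le A\delta\}$ such that

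$$|v-v_0|\le C\ell^{-1},\qquad|\operatorname{div}v|\le C,\qquad\int_0^{\hat t}|\partial_\theta\bar y_\theta(t)\,v(\theta)|^2dt\le Cr^{2\lambda}\ell. \tag{17}$$

The field depends measurably on the restriction of the schedule to $[0,\hat t]$.

*Proof:* Remove the drift of mode $a$ by setting $\xi(t):=\phi_{\tau-t}(x(t))$. Then

$$\dot\xi=g_{\sigma(t)}(t,\xi),\qquad g_i(t,\cdot):=(\phi_{\tau-t})_*(f_i-f_a),\qquad \bar y_\theta(t)=(h_{\sigma(t)}\circ\phi_{t-\tau})(\xi(t)).$$

Because $g_a=0$, the point $\xi(t)$ stays within $C\delta$ of $q(\theta_0)$. Define analytic functions $F^i_{jk}(t,\xi)$ and $G^i_k(t,\xi)$ by

$$\mathcal L_{g_i(t,\cdot)}\omega^j=\sum_kF^i_{jk}\,\omega^k,\qquad d(h_i\circ\phi_{t-\tau})=\sum_kG_k^i\,\omega^k.$$

For any vector $v$, the components $\zeta_j(t):=\omega^j(\partial_\theta\xi(t)\,v)$ satisfy

$$\dot\zeta=F^{\sigma(t)}(t,\xi(t))\,\zeta,\qquad\partial_\theta\bar y_\theta(t)\,v=\sum_kG_k^{\sigma(t)}(t,\xi(t))\,\zeta_k, \tag{18}$$

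and $F^a=0$. Introduce the scales

$$B_j(t):=r^{(1-\vartheta(t))\mu_j^0+\vartheta(t)\mu_j^\beta}.$$

Each $B_j$ is monotone in $t$, and $B_j\ge r^\lambda=B_1$. We claim that

$$\frac{B_j}{B_k}\Big(|F^i_{jk}|+|\partial_\xi F^i_{jk}|\Big)\le\frac C{d_i}\quad(i\ne a),\qquad\quad\frac{|G_k^i|}{B_k}\le\frac C{\sqrt{d_i}}\quad(i\in\mathcal A). \tag{19}$$

To prove the claim, note that the $m$th time derivative of $g_i$ at $t=\tau$ is $\operatorname{ad}_{f_a}^m(f_i-f_a)$. The Lie derivative along a bracket is the commutator of the Lie derivatives. Hence, by (15) and $\pi_a\le\pi_i$, differentiation along this field raises the index of $V^0$ by at most $\pi_i(0)$, and that of $V^\beta$ by at most $\pi_i(\beta)+m\beta$.

Suppose that $F^i_{jk}$ is not identically zero. By analyticity, its Taylor series in $t-\tau$ has a first coefficient that is not the zero function of $\xi$. Let $m$ be the order of that coefficient. Then

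$$\mu_k^0-\mu_j^0\le\pi_i(0),\qquad\mu_k^\beta-\mu_j^\beta\le\pi_i(\beta)+m\beta,$$

which gives $B_j/B_k\le\rho^{-m}/d_i$. On the other hand, $|F^i_{jk}|+|\partial_\xi F^i_{jk}|\le C|t-\tau|^m\le C\rho^m$. This proves the first half of (19).

Similarly, the $m$th time derivative of $d(h_i\circ\phi_{t-\tau})$ at $t=\tau$ is $d(f_a^mh_i)$. If the first nonzero Taylor coefficient of $G^i_k$ has order $m$, then $\mu_k^0\le\frac12\pi_i(0)$ and $\mu_k^\beta\le\frac12\pi_i(\beta)+m\beta$. Hence $B_k\ge\rho^m\sqrt{d_i}$, while $|G_k^i|\le C\rho^m$. This proves the second half.

We now select a solution of (18) by integrating each component from the appropriate end, as in Levinson's theorem [11]. Put $t_j^*:=0$ if $B_j$ is nonincreasing, and $t_j^*:=\hat t$ otherwise. On continuous functions $\zeta:[0,\hat t]\to R^n$, define

$$(\mathcal K_\theta\zeta)_j(t):=\int_{t_j^*}^t\big(F^{\sigma(t')}(t',\xi(t'))\,\zeta(t')\big)_j\,dt',\qquad\|\zeta\|:=r^{-\lambda}\max_{j,t}B_j(t)|\zeta_j(t)|.$$

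For $t'$ between $t_j^*$ and $t$, we have $B_j(t)\le B_j(t')$. Therefore (16), (19) and the boundedness of $\partial_\theta\xi$ give

$$\|\mathcal K_\theta\|+\|\partial_\theta\mathcal K_\theta\|\le C\ell^{-2}.$$

The constant function $e_1=(1,0,\dots,0)^T$ has norm $1$. Hence $\zeta:=\sum_{m\ge0}\mathcal K_\theta^me_1$ converges, solves the differential equation in (18), and satisfies

$$\|\zeta-e_1\|+\|\partial_\theta\zeta\|\le C\ell^{-2}. \tag{20}$$

This solution corresponds to the initial variation

$$v(\theta):=(\partial_\theta\phi_\tau(\theta))^{-1}\sum_j\zeta_j(0)E_j(\phi_\tau\theta).$$

It is smooth in $\theta$, and the series shows that it is measurable in the schedule. The norm $\|\cdot\|$ dominates the supremum norm, so (20) and $\delta\le\ell^{-1}$ imply the first two bounds in (17).

By (18)–(20), $|\partial_\theta\bar y_\theta(t)v|^2\le Cr^{2\lambda}/d_{\sigma(t)}(t)$. The third bound now follows from (16) and $\int_0^{\hat t}dt/\rho\le C\ell$. ■

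The statistical step adapts the integration by parts behind the van Trees inequality [8] to a direction that depends on the data.

*Proof of Theorem 3.1(b):* Since $r\ell^{-4}\ge\varepsilon^{\alpha_1}\ell^{-6}$, it suffices to refute the existence of policies with worst-case regret at most $r\ell^{-4}$ along a sequence $\varepsilon\to0$. Suppose that such policies exist. Let $\mathcal E$ be the event that the schedule is inexpensive. It is determined by the data up to time $\hat t$.

We first show that $\mathcal E$ separates late switching times from early ones, uniformly for $|\theta-\theta_0|\le A\delta$. If $\tau_1(\theta)\ge\tau+2\delta$, then $\tau_1(\theta)-t\ge\rho(t)/\ell$ on $[0,\hat t]$. By (4), the regret outside $\mathcal E$ is then at least $cr\ell^{-3}$. If instead $\tau_1(\theta)\le\tau$, then $\sigma_\theta=b$ on $[\tau,\hat t]$. On $\mathcal E$ we then have $\operatorname{dist}(\sigma,\sigma_\theta)\ge\delta/2$, and the regret is at least $c\delta^2\ge cr\ell^{-2}$. Markov's inequality gives

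$$P_\theta(\mathcal E)\ge1-C/\ell\ \text{ if }\tau_1(\theta)\ge\tau+2\delta,\qquad P_\theta(\mathcal E)\le C/\ell\ \text{ if }\tau_1(\theta)\le\tau. \tag{21}$$

Write $\theta=\theta_0+\delta z$. Choose linear coordinates $(z_1,z')$ such that $z_1=d\tau_1(\theta_0)z$ and $v_0$ points along the $z_1$-axis. Let $\chi(z)=\chi_1(z_1)\chi_2(z')$ be a fixed smooth, nonnegative, compactly supported function, with $\chi_1=1$ on $[-1,3]$ and $\chi_2\not\equiv0$. Choose $A$ so that its support lies in $\{|z|<A\}$. On that support, $\tau_1(\theta)=\tau+\delta(z_1+o(1))$. The function $v_0^T\nabla\chi$ vanishes for $-1\le z_1\le3$. Hence (17) and (21) give

$$\int\mathbb E_\theta\big[\mathbf 1_{\mathcal E}\,v(\theta)^T\nabla\chi(z)\big]\,dz\ \longrightarrow\ \int_{z_1>3}v_0^T\nabla\chi\,dz\ \ne\ 0. \tag{22}$$

We show that the same expression tends to zero. The function $\bar y_\theta$ is piecewise smooth in $t$, so (2) can be defined path by path and is smooth in $\theta$. For each realization of the data in $\mathcal E$, the divergence of $\chi\Lambda_{\hat t}v$ with respect to $\theta$ integrates to zero. Taking expectations under $Q$, we find that the left-hand side of (22) equals

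$$-\delta\int\chi(z)\,\mathbb E_\theta\big[\mathbf 1_{\mathcal E}\,(\operatorname{div}v+v^TZ_{\hat t})\big]\,dz, \tag{23}$$

where, under $P_\theta$,

$$Z_t:=\nabla_\theta\log\Lambda_t(\theta)=\varepsilon^{-1}\int_0^t(\partial_\theta\bar y_\theta)^TdW.$$

Since $v$ anticipates the noise, we bound $Z$ in all directions at once, using a log-determinant estimate of the kind found in [10]. Put

$$\Sigma_t:=\varepsilon^2I+\varepsilon^{-2}\int_0^t(\partial_\theta\bar y_\theta)^T\partial_\theta\bar y_\theta\,dt'.$$

By Itô's formula, the drift of $Z^T\Sigma^{-1}Z$ is

$$\operatorname{tr}(\Sigma^{-1}\dot\Sigma)-Z^T\Sigma^{-1}\dot\Sigma\,\Sigma^{-1}Z\ \le\ \frac d{dt}\log\det\Sigma .$$

As $\partial_\theta\bar y_\theta$ is bounded, $\mathbb E_\theta[Z_{\hat t}^T\Sigma_{\hat t}^{-1}Z_{\hat t}]\le C\ell$. On $\mathcal E$, (17) gives $v^T\Sigma_{\hat t}v\le C(\varepsilon^2+r^{2\lambda}\ell\varepsilon^{-2})$. By the Cauchy–Schwarz inequality,

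$$\delta\,\mathbb E_\theta\big[\mathbf 1_{\mathcal E}|v^TZ_{\hat t}|\big]\le C\delta\varepsilon\sqrt\ell+C\,\frac{r^{\beta+\lambda}}{\varepsilon}\le\frac C\ell.$$

Also $\delta|\operatorname{div}v|\le C/\ell$. Thus (23) tends to zero, which contradicts (22). ■

The remaining parts follow from the classical indistinguishability argument for analytic systems [9].

*Proof of Theorem 3.1(c) and (d):* Suppose that $\alpha_*=0$. Then there are an index $j$ and an interior point $\theta_0\in\Theta$ such that $\nu_j(\theta_0)$ lies outside the span of the differentials of all short words. Put $\tau:=\tau_1(\theta_0)$. By Assumption 3.1 and Lemma 3.1, there is a curve through $q(\theta_0)$ along which all words are constant, and whose tangent is not annihilated by $\nu_j(\theta_0)$. Pulling it back by $\phi_{-\tau}$, we find $\theta'\in\Theta$ such that $\tau_j(\theta')\ne\tau_j(\theta_0)$, while all words agree at $\phi_\tau\theta'$ and $\phi_\tau\theta_0$.

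The output after a finite composition of modal flows is analytic in their durations, positive or negative, and its Taylor coefficients are multiples of words. Hence $\theta'$ and $\theta_0$ produce the same output under every schedule, and $P_{\theta'}=P_{\theta_0}$. Since $\operatorname{dist}(\sigma_{\theta'},\sigma_{\theta_0})>0$, quadratic growth proves (c).

Suppose next that $\alpha_1<2$. Then the short words involving only mode $a$ do not determine $\tau_1$, for otherwise $\lambda_1\equiv0$. The same construction, applied to these words, gives $\theta_0,\theta'\in\Theta$ that have different values of $\tau_1$ and identical outputs in mode $a$. Let $t^\dagger$ be the first time at which the policy uses another mode, or $T$ if there is none. The two likelihoods agree up to $t^\dagger$, so $t^\dagger$ has the same law under both.

Let $l_0>0$ be a lower bound on the lengths of the $N+1$ intervals of $\sigma_\theta$ for $\theta\in\Theta$. If $\operatorname{dist}(\sigma,\sigma_\theta)<l_0$, then $\sigma$ agrees with $\sigma_\theta$ somewhere in each of these intervals. If it also has at most $N$ switches, it must have the same mode sequence, and it differs from $\sigma_\theta$ between $t^\dagger$ and $\tau_1(\theta)$. Every schedule with at most $N$ switches therefore satisfies

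$$\operatorname{dist}(\sigma,\sigma_\theta)\ge\min\{l_0,\ |t^\dagger-\tau_1(\theta)|\}.$$

Quadratic growth at $\theta_0$ and $\theta'$ proves (d). ■

Three consequences deserve mention. First, part (d) applies to every method that only adjusts the switching times of the optimal mode sequence, whatever observer it uses. When $0<\alpha_*\le\alpha_1<2$, the insertion of modes contemplated in [19] makes the difference between a constant loss and a polynomially small one. Second, suppose that all the sensors together observe the flow of $f_a$, in the sense that the short words $f_a^mh$ have differentials of rank $n$ at $\bar q$. These words have $[w]_\beta\le\frac12$, so $\alpha_*\in\{1,\frac43,2\}$. Third, the maximizing $\beta$ in (6) identifies the scale at which information is most expensive. It is $\frac12$ in the example with exponent $4/3$, it is $0$ in the tabulated example with exponent $2/3$, and it is $\frac13$ in the example with exponent $3/4$.

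## VI. Conclusions

We have studied the cost of scheduling an analytic switched-mode system from noisy outputs, near a nondegenerate optimum and under a constant-rank condition. In this setting the minimax regret vanishes with the noise if and only if $\alpha_*>0$, and it then vanishes at a polynomial rate. Under either hypothesis of Corollary 3.1, the exponent is given exactly by (6), and repeated use of a single probing pattern attains it when it is positive.

We have not determined the exact logarithmic factor. Nor have we determined the exponent when $\alpha_*<\alpha_1$, in which case information gathered after the first switch may matter. The algorithm searches a grid, and its computing time is not charged. Replacing that search by real-time Newton steps such as those of [19], and allowing process noise or a minimum dwell time, are natural next problems.

## References

[1] G. Angelov, A. Domínguez Corella, and V. Veliov. On the Accuracy of the Model Predictive Control Method. arXiv:2511.11098.

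[2] S. Azuma, M. Egerstedt, and Y. Wardi. Output-Based Optimal Timing Control of Switched Systems. *Hybrid Systems: Computation and Control*, LNCS 3927, pp. 64–78, 2006.

[3] G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial Monitoring: Classification, Regret Bounds, and Algorithms. *Mathematics of Operations Research*, Vol. 39, 2014.

[4] X.C. Ding, Y. Wardi, and M. Egerstedt. On-Line Optimization of Switched-Mode Dynamical Systems. *IEEE Trans. on Automatic Control*, Vol. 54, 2009.

[5] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Trans. on Automatic Control*, Vol. 51, pp. 110–115, 2006.

[6] A.A. Feldbaum. Dual Control Theory I. *Automation and Remote Control*, Vol. 21, 1960.

[7] M. Fliess. Fonctionnelles Causales Non Linéaires et Indéterminées Non Commutatives. *Bulletin de la Société Mathématique de France*, Vol. 109, 1981.

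[8] R.D. Gill and B.Y. Levit. Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound. *Bernoulli*, Vol. 1, 1995.

[9] R. Hermann and A.J. Krener. Nonlinear Controllability and Observability. *IEEE Trans. on Automatic Control*, Vol. 22, 1977.

[10] T.L. Lai and C.Z. Wei. Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems. *Annals of Statistics*, Vol. 10, 1982.

[11] N. Levinson. The Asymptotic Nature of Solutions of Linear Systems of Differential Equations. *Duke Mathematical Journal*, Vol. 15, 1948.

[12] K. Li, K. Nyström, and M. Olofsson. Optimal Switching Problems under Partial Information. arXiv:1403.1795, 2014.

[13] Z. Liu. Minimax Regret Rates for Adaptive LQG Control on Fixed Parameter Sets. arXiv:2611.01739, 2026.

[14] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel. Performance Gaps Between Open-Loop, Certainty-Equivalent, and Optimal Control Under Action-Dependent Observations. arXiv:2610.33412, 2026.

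[15] Z. Sun and S.S. Ge. *Switched Linear Systems: Control and Design.* Springer, 2005.

[16] H.J. Sussmann. Single-Input Observability of Continuous-Time Systems. *Mathematical Systems Theory*, Vol. 12, 1979.

[17] H.J. Sussmann. A General Theorem on Local Controllability. *SIAM J. on Control and Optimization*, Vol. 25, 1987.

[18] A. Tanwani, H. Shim, and D. Liberzon. Observability Implies Observer Design for Switched Linear Systems. *Hybrid Systems: Computation and Control*, pp. 3–12, 2011.

[19] Y. Wardi, X.C. Ding, M. Egerstedt, and S. Azuma. On-Line Optimization of Switched-Mode Systems: Algorithms and Convergence Properties. *IEEE Conf. on Decision and Control*, 2007.

[20] I. Ziemann and H. Sandberg. Regret Lower Bounds for Learning Linear Quadratic Gaussian Systems. arXiv:2201.01680, 2022.
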